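\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\Z}{\mathbf Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathbb Y}
\newcommand{\h}{\overline h}
\newcommand{\m}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lla}{\langle\langle}
\newcommand{\rra}{\rangle\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Slater determinants with prescribed position and momentum densities, with application to capacity constrained transport}
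\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ and $g$ be smooth positive probability densities on $\R^d$ with regular power tails of order greater than $2d$. We ask whether a Slater determinant of $N$ fermions, in the semiclassical scaling, can have exactly these position and momentum densities. For all large $N$, and except at one critical capacity, the answer is given by the Kellerer--Levin condition of capacity constrained transport. Above the critical capacity such determinants approximate every constrained transference plan, and Levin's dual program computes the limit of their least cost.
\end{abstract}

\section{Introduction}

A system of $N$ fermions in $\R^d$ has a distribution of positions $f(x)$ and a distribution of momenta $g(y)$. Either one can be prescribed almost at will. Prescribing both is a marginal problem for two observables which do not commute. The uncertainty principle ties the smoothness of each density to the tails of the other, and the exclusion principle limits the mass which can be paired between a position $x$ and a momentum $y$. The second restriction resembles the one imposed in {\em capacity constrained} optimal transport. We show that, for regular densities with power tails and large $N$, the transport problem determines the threshold at which the quantum problem becomes exactly solvable.

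\medskip

We use the notation of Korman, McCann and Seis \cite{KMS}. The marginals of a function $h(x,y)$ are $\la h\ra_x=\int h\,dy$ and $\la h\ra_y=\int h\,dx$, and $\la\cdot\ra$, $\lla\cdot\rra$ denote integrals over $\R^d$ and $\R^{2d}$. For a constant $\h>0$, let $\Gamma^{\h}(f,g)$ consist of the functions $0\le h\le\h$ with marginals $f$ and $g$. By theorems of Lorentz \cite{Lorentz}, Kellerer \cite{Kellerer} and Levin \cite{Levin}, this set is nonempty precisely when
\[
\h\;\ge\;h_*:=\sup_{A,B}\frac{f(A)+g(B)-1}{|A|\,|B|},
\]
where $A,B\subset\R^d$ have positive finite measure. Note that $0<h_*\le\|f\|_\infty\|g\|_\infty$.

\medskip

On the quantum side, Planck's constant is $1/L$, where
\[
L^d=\h N,\qquad \hat\phi(y)=L^{d/2}\int e^{-2\pi iLx\cdot y}\phi(x)\,dx .
\]
A {\em density matrix} is an operator $0\le\gamma\le1$ on $L^2(\R^d)$ with trace $N$. Every state of $N$ spinless fermions, pure or mixed, has such a one-body density matrix. Slater determinants correspond to the orthogonal projections of rank $N$. The marginals $\la\gamma\ra_x$ and $\la\gamma\ra_y$ of a trace class operator are $1/N$ times the diagonal of its kernel in the position and momentum representations. Let $\Sigma_N(f,g)$ be the set of rank $N$ orthogonal projections with marginals $f$ and $g$. To compare operators with transference plans we use the Husimi function
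\[
h_\gamma(x,y)=\h\,(\varphi_{x,y},\gamma\varphi_{x,y}),\qquad
\varphi_{x,y}(z)=(2L)^{d/4}e^{-\pi L|z-x|^2+2\pi iLy\cdot z}.
\]
For a density matrix, $h_\gamma$ is a probability density bounded by $\h$.

\medskip

Harriman \cite{Harriman} and Lieb \cite{Lieb} constructed Slater determinants with one prescribed density; see also \cite{LLS}. Lieb and Schrader \cite{LS} prescribed a current as well. These constructions fix the moduli of the orbitals and choose their phases, and they do not prescribe the momentum density. It is also well known that phase space densities bounded by $\h$ arise as weak limits of fermionic states, see e.g.\ \cite{FLS}, but there the marginals are matched only in the limit. Fitting a density matrix to position and momentum data together is a practical problem in crystallography \cite{DG}. The quantum transport problems of \cite{CGP,FGP} are different, since their marginals are partial traces on a tensor product. We know of no earlier general theorem producing Slater determinants with both densities prescribed exactly.

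\medskip

Some condition on the tails is unavoidable. For instance, $f$ and $g$ cannot both have compact support. For a positive weight $\omega$, let $\cS(\omega)$ be the class of smooth functions $r$ with $|\partial^sr|\le C_s\,\omega$ for every multi-index $s$. Put $\alpha(x)=(1+|x|)^{-a}$ and $\beta(y)=(1+|y|)^{-b}$. We assume that the probability densities $f,g$ satisfy
\begin{equation}\label{H}
f\in\cS(\alpha^2),\quad g\in\cS(\beta^2),\quad \inf\frac f{\alpha^2}>0,\quad\inf\frac g{\beta^2}>0
\qquad\mbox{for some }a,b>d.
\end{equation}
Such pairs are dense in $L^1\times L^1$ among pairs of probability densities.

\begin{theorem}[Threshold for exact marginals]\label{T1}
Let $d\ge1$, assume \eqref{H}, fix $\h>0$, and let $L^d=\h N$.

{\rm(a)} If $\h<h_*$, then for all large $N$ no density matrix has marginals $f$ and $g$.

{\rm(b)} If $\h>h_*$, then for all large $N$ there are orthonormal $\phi_1,\dots,\phi_N\in L^2(\R^d)$ with
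\[
\frac1N\sum_{k=1}^N|\phi_k|^2=f\qquad\mbox{and}\qquad\frac1N\sum_{k=1}^N|\hat\phi_k|^2=g .
\]
Moreover, for every $h\in\Gamma^{\h}(f,g)$ there are $\gamma_N\in\Sigma_N(f,g)$ with $h_{\gamma_N}\to h$ in $L^1(\R^{2d})$.
\end{theorem}

Away from the critical capacity, therefore, a single determinant eventually attains these marginals whenever mixed states do. The theorem makes no assertion at $\h=h_*$, or for exponential and Gaussian tails. Part (a) is a standard compactness argument; the new result is (b).

\medskip

It follows that a nonconvex problem over Slater determinants has, in the limit, a linear programming dual. Let $I_c(h)=\lla ch\rra$ and
\[
J(u,v,w)=-\la uf\ra-\la vg\ra+\h\lla w\rra .
\]
Let $\mathrm{Lip}_c^{\h}$ consist of the triples in $L^1(f\,dx)\times L^1(g\,dy)\times L^1(\R^{2d})$ with $w\le\min\{c+u+v,0\}$.

\begin{theorem}[Levin's duality for Slater determinants]\label{T2}
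Assume \eqref{H} and $\h>h_*$. Let $c$ be measurable, with $|c(x,y)|\le c_1(x)+c_2(y)$ for some nonnegative $c_1\in L^2(f\,dx)$ and $c_2\in L^2(g\,dy)$. Then
\[
\lim_{N\to\infty}\ \inf_{\gamma\in\Sigma_N(f,g)}I_c(h_\gamma)\;=\;\min_{h\in\Gamma^{\h}(f,g)}I_c(h)\;=\;\sup_{\mathrm{Lip}_c^{\h}}J .
\]
\end{theorem}

The second equality is Levin's duality. We obtain it on the whole space by the quadratic penalization of \cite{KMS}, in which the potentials are proportional to the errors in the two marginals. The same relation suggests the proof of Theorem \ref{T1}(b): we start from a random determinant whose marginals are nearly right, and correct its orbitals by potentials $u(x)$ and $v(y)$ proportional to the errors. Each correction can disturb the other marginal, and the orthogonality of the orbitals, by as much as it repairs. The main point is that the operator describing this disturbance has a small fourth power.

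\medskip

Section \ref{S2} develops the method in finite dimensions. Theorems \ref{T1} and \ref{T2} are proved in Section \ref{S3}.

\section{Finite-dimensional projections with prescribed marginals}\label{S2}

By Horn's theorem \cite{Horn}, a matrix $0\le\gamma\le1$ with integer trace has the same diagonal as some orthogonal projection. The finite-dimensional model of Theorem \ref{T1} is a version for two bases, such as the standard and Fourier bases.

\begin{theorem}\label{T3}
For every $\delta>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and take two orthonormal bases of $\C^n$ whose mutual inner products all have modulus $n^{-1/2}$. If $\delta\le\gamma\le1-\delta$ has integer trace, then some orthogonal projection has the same diagonal as $\gamma$ in both bases.
\end{theorem}

Throughout, $N\to\infty$. Constants $C$ and null sequences $o(1)$ are deterministic, and $C$ does not depend on $N$. We write $s\prec t$ for $s\le N^{o(1)}t$, and {\em w.h.p.} for ``with probability tending to one''. Unmarked norms of operators are operator norms.

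Let $G$ be an $n\times N$ matrix of independent centered complex Gaussians with $\E|G_{ik}|^2=1/N$. We use three standard facts. The first two are Gaussian concentration and Chevet's inequality \cite{Vershynin}; for the third see \cite{Edelman,CD}.
\begin{itemize}
\item[(G1)] A centered function of $G$ which is $\lambda$-Lipschitz in the Hilbert--Schmidt norm exceeds $t$ in modulus with probability at most $4e^{-Nt^2/(C\lambda^2)}$.
\item[(G2)] For a fixed operator $\Theta$ we have $\|\Theta G\|\le C(\|\Theta\|+N^{-1/2}\|\Theta\|_{\HS})$ outside an event of probability $Ce^{-N}$.
\item[(G3)] If $n\ge(1+\delta)N$, the least eigenvalue of $G^*G$ is below $t$ with probability at most $(C_\delta t)^{\delta N}$.
\end{itemize}
Call a matrix function $K(G)$ {\em tame} if $\|K(G)\|\prec1$ and $\|K(G)-K(G')\|_{\HS}\prec\|G-G'\|_{\HS}$, uniformly in $G,G'$. Products and adjoints of tame matrices are tame.

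The first lemma replaces a density matrix by a random projection. Its proof uses Gaussian integration by parts, as is customary for sample covariance matrices \cite{PS}; for means of such projections see also \cite{DLLM}.

\begin{lemma}[Random isometries]\label{L1}
Fix $\delta>0$. Let $W$ map $\C^n$ into a Hilbert space, where $n\prec N$. Suppose that $\gamma=WW^*$ has trace $N$, satisfies $\gamma\le1-\delta$, and has at least $(1+\delta)N$ eigenvalues $\ge\delta$. Then there are tame $n\times N$ matrices $U,V$ such that $(UO,VO)$ has the law of $(U,V)$ for every unitary $O$, and the following hold with $\Pi=WUU^*W^*$.

{\rm(a)} W.h.p.\ $WU$ is an isometry. For fixed $\Theta$ with $\|\Theta\|\le1$ and $\|\Theta\|_{\HS}^2\le N$, we have $\|\Theta U\|+\|\Theta V\|\le C$ outside an event of probability $Ce^{-N/C}$.

{\rm(b)} $\E\,UU^*=1+o(1)$ and $\E\,VU^*=1+o(1)$.

{\rm(c)} For every fixed operator $Z$ between the same spaces as $W$,
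\[
\E\big[(1-\Pi)(1-\gamma)^{-1}ZVU^*\big]=Z-\tfrac1N\Tr(ZW^*)\,W+ZK_1+WK_2,
\]
where $\|K_1\|\le o(1)$ and $\|K_2\|\le o(1)\|Z\|$.
\end{lemma}

\begin{proof}
Put $B=W^*W$, $S=B(1-B)^{-1}$, $M=G^*SG$, and provisionally
\[
U=(1-B)^{-1/2}GM^{-1/2},\qquad V=(1-B)^{1/2}GM^{1/2}.
\]
Then $U^*BU=1$ and $\E\,VU^*=1$. Apply (G2), and apply (G3) to the rows of $G$ which belong to eigenvalues $\ge\delta$ of $B$. Outside an exponentially unlikely event we obtain $C^{-1}\le M\le C$ and $\|G\|\le C\sqrt{n/N}$. Each fixed moment of $\|M^{-1}\|$ is bounded for large $N$. Together with (G2) this gives (a).

To make $U,V$ tame, replace $G$ by its nearest point in the convex set $\{\|G\|\le C\sqrt{n/N}\}$, and then replace $M^{\pm1/2}$ by $\max\{M,C^{-1}\}^{\pm1/2}$. Lipschitz functions of Hermitian matrices are Lipschitz in the Hilbert--Schmidt norm, so the resulting matrices are tame. The substitution $G\mapsto GO$ still sends $(U,V)$ to $(UO,VO)$. The expectations in (b) and (c) change by exponentially small amounts, so we may compute them with the provisional definition.

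Suppose that the holomorphic differential of an $n\times N$ matrix $F(G)$ is $\partial F=\sum_iA_i\,dG\,A_i'$. Integration by parts gives
\begin{equation}\label{ibp}
\E\,FG^*=\E\sum_i\tfrac1N\Tr(A_i')\,A_i .
\end{equation}
Its use below is justified by first replacing $M$ with $M+t$ and letting $t\downarrow0$.

Let $Q=GM^{-1}G^*$ and $q=\frac1N\Tr M^{-1}$. Since $\partial(GM^{-1})=(1-QS)\,dG\,M^{-1}$, we have $\E Q=\E[q(1-QS)]$. By (G1) and the truncation above, the standard deviation of $q$ is $\prec N^{-1/2}$. With $\bar q=\E q$, it follows that
\[
\E Q=\bar q(1+\bar qS)^{-1}+o(1).
\]
Now $\Tr(QS)=N=\Tr S(1+S)^{-1}$ and $\Tr S\le N/\delta$. Hence
\[
(\bar q-1)\Tr B(1+\bar qS)^{-1}=o(N).
\]
The last trace is at least $N/(1+\bar q/\delta)$, so $\bar q\to1$ and $\E Q=1-B+o(1)$. This proves (b).

Let $K$ be a fixed $n\times n$ matrix and $\tilde K=(1-B)^{-1/2}K(1-B)^{1/2}$. Formula \eqref{ibp} for $F=Q\tilde KG$ reads
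\[
\E\,Q\tilde KGG^*=\E\big[Q\tilde K+\tfrac1N\Tr(Q\tilde K)(1-QS)\big].
\]
The normalized trace concentrates, as $q$ did. Multiplying on both sides by $(1-B)^{-1/2}$, we find
\[
\E\,UU^*KVU^*=K+\tfrac1N\Tr\big((1-B)K\big)+o(1)\|K\|.
\]
Take $K=W^*(1-\gamma)^{-1}Z=(1-B)^{-1}W^*Z$. Since $(1-\gamma)^{-1}=1+W(1-B)^{-1}W^*$, this yields (c).
\end{proof}

The next lemma explains why a correction which fails once may succeed when repeated. The first attempt leaves large errors at only a few points, and errors at a few points are corrected accurately.

\begin{lemma}[Fluctuations with a small square]\label{L2}
Let $\mathsf A(G)$ be a centered real $D\times D$ matrix, with $D\prec N$ and
\[
|(\mathsf A(G)-\mathsf A(G'))z|_2\prec|z|_\infty\|G-G'\|_{\HS}.
\]
Then w.h.p.\ $\|\mathsf A^2\|_{\ell^\infty\to\ell^\infty}\prec N^{-1/4}$.
\end{lemma}

\begin{proof}
Apply (G1) to $z'\cdot\mathsf Az$. A union bound over pairs of basis vectors gives $\max|\mathsf A_{ij}|\prec N^{-1/2}$. A union bound over the $2^D$ sign vectors $z$, and over a $\frac12$-net of at most $5^D$ unit vectors $z'$, gives $|\mathsf Az|_2\prec|z|_\infty$ for all $z$.

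Given $|z|_\infty\le1$, write $\mathsf Az=z_1+z_2$, where $z_1$ contains the entries of modulus greater than $N^{-1/4}$. Then $|z_1|_1\le N^{1/4}|\mathsf Az|_2^2\prec N^{1/4}$, so $|\mathsf Az_1|_\infty\prec N^{-1/4}$. Also $|\mathsf Az_2|_\infty\prec|z_2|_\infty\le N^{-1/4}$.
\end{proof}

\begin{lemma}[Removing a small error]\label{L3}
For each $N$, let $\cG$ map a ball of fixed radius about $0$ in a Banach space into that space, with first and second derivatives bounded by $C$. If $\cG(0)=o(1)$ and $(D\cG(0)-1)^4=o(1)$, then for large $N$ the map $\cG$ has a zero of norm $o(1)$.
\end{lemma}

\begin{proof}
Write $D\cG(0)=1+A$. The identity $(1+A)(1-A+A^2-A^3)=1-A^4$ shows that $1+A$ has a uniformly bounded inverse. Thus $e\mapsto e-(1+A)^{-1}\cG(e)$ is a contraction of a ball of radius $C\|\cG(0)\|$ into itself.
\end{proof}

Let $\m(\gamma)$ denote the pair of marginals of $\gamma$; in this section these are its two diagonals. For an injective map $\Phi$ on $\C^N$, the projection onto its range has marginals
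\[
\cM(\Phi)=\m\big(\Phi(\Phi^*\Phi)^{-1}\Phi^*\big),
\]
and
\begin{equation}\label{DM}
D\cM(\Phi)Z=2\re\m\Big(\big(Z-\Phi(\Phi^*\Phi)^{-1}\Phi^*Z\big)(\Phi^*\Phi)^{-1}\Phi^*\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $N=\Tr\gamma$, $W=\gamma^{1/2}$ and $\Phi=WU$. Equip $\R^{2n}$ with the maximum norm. By Lemma \ref{L1} and (G1), w.h.p.\ $\Phi$ is an isometry, $\|U\|+\|V\|\le C$, and $\cM(\Phi)=\m(\gamma)+o(1)$.

For $e=(e_1,e_2)\in\R^{2n}$, let $u$ and $v$ be the matrices which are diagonal in the first and second basis, with entries $e_1/2$ and $e_2/2$. Set
\[
\cR e=(1-\Pi)(1-\gamma)^{-1}(u+v)W^{-1}V,\qquad\cL e=2\re\m\big((\cR e)\Phi^*\big).
\]
When $\Phi$ is an isometry, $\cL=D\cM(\Phi)\cR$. On the subspace where $e_1$ and $e_2$ have zero sums, the hypothesis on the bases gives $2\m(u+v)=e$. There $\E\cL=1+o(1)$, by Lemma \ref{L1}(c). Lemma \ref{L2} applies to $\cL-\E\cL$, because the Euclidean norm of a diagonal is at most the Hilbert--Schmidt norm. Hence, w.h.p., Lemma \ref{L3} applies on this subspace to $\cG(e)=\cM(\Phi+\cR e)-\m(\gamma)$.
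\end{proof}

\section{Proof of the main theorems}\label{S3}

Theorems \ref{T1} and \ref{T2} follow by combining a lower bound with a construction. We assume \eqref{H}, and $c$ is as in Theorem \ref{T2}.

\begin{prop}\label{P1}
Suppose that density matrices $\gamma_N$ with marginals $f,g$ exist for infinitely many $N$. Then $\Gamma^{\h}(f,g)\ne\emptyset$, and
\[
\liminf_N I_c(h_{\gamma_N})\;\ge\;\min_{\Gamma^{\h}(f,g)}I_c\;=\;\sup_{\mathrm{Lip}_c^{\h}}J.
\]
\end{prop}

\begin{prop}\label{P2}
If $\h>h_*$ and $h\in\Gamma^{\h}(f,g)$, then there are $\gamma_N\in\Sigma_N(f,g)$, defined for all large $N$, with $h_{\gamma_N}\to h$ in $L^1$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{P1}]
Consider functions $0\le h_\nu\le\h$ whose marginals are bounded in $L^2(dx/f)$ and $L^2(dy/g)$. By the Cauchy--Schwarz inequality, the integral of $(1+c_1+c_2)h_\nu$ outside $\{|x|+c_1\le r\}\times\{|y|+c_2\le r\}$ tends to zero as $r\to\infty$, uniformly in $\nu$. Along a weakly-$\star$ convergent subsequence, therefore, the marginals converge weakly and the costs converge.

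The marginals of $h_{\gamma_N}$ are the convolutions of $f$ and $g$ with $(2L)^{d/2}e^{-2\pi L|\cdot|^2}$. They tend to $f,g$ and are bounded by $Cf,Cg$. The preceding observation gives nonemptiness, the inequality, and attainment of the minimum.

For the equality we follow \cite{KMS}. If $h$ and $(u,v,w)$ are admissible, then $(c+u+v)h\ge\h w$, so $I_c(h)\ge J(u,v,w)$. Conversely, the same compactness and weak lower semicontinuity provide a minimizer $h_\eps$ of
\[
I_c(h)+\frac1{2\eps}\int\frac{(\la h\ra_x-f)^2}f+\frac1{2\eps}\int\frac{(\la h\ra_y-g)^2}g
\]
over $0\le h\le\h$. Put
\[
u_\eps=\frac{\la h_\eps\ra_x-f}{\eps f},\qquad v_\eps=\frac{\la h_\eps\ra_y-g}{\eps g},\qquad w_\eps=\min\{c+u_\eps+v_\eps,0\}.
\]
Compactly supported variations show that $c+u_\eps+v_\eps\le0$ where $h_\eps>0$, and that $c+u_\eps+v_\eps\ge0$ where $h_\eps<\h$. Thus $\h w_\eps=(c+u_\eps+v_\eps)h_\eps\in L^1$, and
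\[
J(u_\eps,v_\eps,w_\eps)=I_c(h_\eps)+\eps\la u_\eps^2f\ra+\eps\la v_\eps^2g\ra\ge I_c(h_\eps).
\]
Comparison with an element of $\Gamma^{\h}(f,g)$ shows that the marginals of $h_\eps$ tend to $f,g$ in the weighted $L^2$ norms. Hence $\liminf_{\eps\downarrow0}I_c(h_\eps)\ge\min I_c$.
\end{proof}

We turn to Proposition \ref{P2}, beginning with a simplification of the plan.

\begin{lemma}[Sums of products]\label{L4}
Let $\h>h_*$. The plans in $\Gamma^{\h}(f,g)$ which are finite sums
\begin{equation}\label{prod}
h=\sum_ip_i(x)^2q_i(y)^2,\qquad\sup h<\h,
\end{equation}
with $p_i\in\cS(\alpha)$, $q_i\in\cS(\beta)$, $p_1=p_2=\sqrt{\theta f}$ and $q_1=q_2=\sqrt g$ for some $\theta>0$, are dense in $\Gamma^{\h}(f,g)$ for the $L^1$ norm.
\end{lemma}

\begin{proof}
Let $h_0\in\Gamma^{\h}(f,g)$. Mixing in a little of a plan bounded by $h_*$, we may assume $\|h_0\|_\infty<\h$. Take a finite smooth partition $\sum_{i\ge0}\chi_i^2=1$. Let $\chi_0$ vanish for $|x|\le r$ and equal one for $|x|\ge2r$, and let the other supports have diameter at most $s$. The function
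\[
h_1=\sum_{i,l}\frac{\lla h_0\,\chi_i^2\otimes\chi_l^2\rra\,f(x)g(y)}{\la f\chi_i^2\ra\la g\chi_l^2\ra}\;\chi_i(x)^2\chi_l(y)^2
\]
has marginals $f,g$.

For $i,l\ge1$, on the relevant support, the fraction is $1+O(s)$ times a local average of $h_0$, since $\log f$ and $\log g$ are Lipschitz. For $i=0$ it is at most $f(x)g(y)/\la f\chi_0^2\ra\le Cr^{-d}$, and similarly for $l=0$. Thus $\sup h_1<\h$ for large $r$ and small $s$. As $r\to\infty$ and $s\to0$, we have $h_1\to h_0$ locally in $L^1$, and hence in $L^1$ because the masses agree. Finally take $h=2\theta f\otimes g+(1-2\theta)h_1$ with $\theta$ small.
\end{proof}

By a diagonal argument it suffices to treat a fixed $h$ of the form \eqref{prod}. We put
\[
R=\log N,\qquad\tau=e^{-\sqrt{\log N}},
\]
so that $R\prec1$, $\tau^{-1}\prec1$, and $R^s\tau\to0$ for every $s$. Fix a radial cutoff $0\le\zeta\le1$ which equals one for $|x|\le1$ and zero for $|x|\ge2$, with $\zeta$ and $\sqrt{1-\zeta^2}$ smooth. Write $\zeta_r=\zeta(\cdot/r)$.

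\medskip

We need norms in which the smoothness of each marginal matches the decay of the other. They are of the kind used in time-frequency analysis \cite{Groechenig}. Let $r(X)$ denote multiplication of $\phi$ by $r$, and $r(Y)$ multiplication of $\hat\phi$ by $r$. The {\em positions} and {\em momenta} of $\phi$ are the supports of $\phi$ and $\hat\phi$; for an operator, these words refer to all functions in its range. Choose an even $0\le\eta\in C_c^\infty$ whose integer translates sum to one, and let $E_j=\eta(X-j)$ and $F_m=\eta(Y-m)$ for $j,m\in\Z^d$.

Let $\omega$ be an integer power of $\alpha$. For a function $r(x)$, and for a linear map $\Phi$ from a Hilbert space to functions of $x$, set
\[
[r]_\omega=\sup_{x,m}\frac{|F_mr(x)|}{\omega(x)\beta(m)},\qquad
\|\Phi\|_\omega=\sup_{j,m}\frac{\|E_jF_m\Phi\|}{\omega(j)\beta(m)}.
\]
For functions of $y$, define $[\,\cdot\,]_\omega$ with $\alpha$ and $\beta$ exchanged. For pairs $e=(e_1(x),e_2(y))$, put $\|e\|=[e_1]_{\alpha^2}+[e_2]_{\beta^2}$. The real pairs of finite norm form a Banach space $\Y$. Its closed subspace $\Y_0$ is defined by $\la e_1\ra=\la e_2\ra=0$. From now on $\m(\gamma)=(\la\gamma\ra_x,\la\gamma\ra_y)$.

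\begin{lemma}[Weighted estimates]\label{L5}
The following statements hold, as do their counterparts with position and momentum exchanged.

{\rm(a)} $\|\Phi\|\le C\|\Phi\|_\alpha$ and $\|\Phi K\|_\alpha\le\|\Phi\|_\alpha\|K\|$. Replacing $E_jF_m$ by $F_mE_j$ gives a uniformly equivalent norm.

{\rm(b)} $[rr']_{\omega\omega'}\le C[r]_\omega[r']_{\omega'}$ and $\|r(X)\Phi\|_{\omega\omega'}\le C[r]_\omega\|\Phi\|_{\omega'}$. For $r$ in a bounded subset of $\cS(\omega)$, we have $[r]_\omega\le C$ and $[r-\zeta(Y)r]_\omega\le C/L$.

{\rm(c)} The row vectors $\xi_{x,m}(\Phi)=(F_m\Phi)(x)/(\sqrt N\alpha(x)\beta(m))$ have length at most $C\|\Phi\|_\alpha$, and
\[
[\la\Phi K\Psi^*\ra_x]_{\alpha^2}\le C\sup_{x,m,m'}|\xi_{x,m}(\Phi)\,K\,\xi_{x,m'}(\Psi)^*| .
\]
In particular $\|\m(\Phi\Psi^*)\|\le C\|\Phi\|_\alpha\|\Psi\|_\alpha$.

{\rm(d)} If $\Phi$ and $\Psi$ have positions in $\{|x|\ge R\}$, then $\|\Phi\|\le o(1)\|\Phi\|_\alpha$ and $[\la\Phi\Psi^*\ra_y]_{\beta^2}\le o(1)\|\Phi\|_\alpha\|\Psi\|_\alpha$.
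\end{lemma}

\begin{proof}
The convolution kernel of $F_m$ is bounded, for every $s$, by
\begin{equation}\label{ker}
C_sL^d(1+L|x|)^{-s}.
\end{equation}
The same is true of $E_j$ in the momentum representation. Since $a>d$,
\begin{equation}\label{conv}
\sum_j\alpha(j)\alpha(l-j)\le C\alpha(l),\qquad
\sum_{|j|,|l-j|\ge R/2}\alpha(j)\alpha(l-j)\le o(1)\alpha(l),
\end{equation}
and likewise for $\beta$. Define $\tilde E_j,\tilde F_m$ using a smooth cutoff equal to one on the support of $\eta$.

The first inequality in (a) follows from $\Phi=\sum E_jF_m\Phi$, and the second is clear. Next, $\Phi=\sum\tilde F_{m'}\tilde E_{j'}E_{j'}F_{m'}\Phi$, while \eqref{ker} gives
\[
\|F_mE_j\tilde F_{m'}\tilde E_{j'}\|\le C_s(1+|j-j'|+|m-m'|)^{-s}.
\]
This bounds one ordering by the other, and the converse is symmetric. The Fourier transform then gives the symmetry between position and momentum.

For (b), decompose both factors using the $F_m$. A product of pieces with indices $m_1,m_2$ has momenta within a bounded distance of $m_1+m_2$. Applying $F_m$ to it preserves the spatial weight, by \eqref{ker}. Now sum using \eqref{conv}. For $r\in\cS(\omega)$, integration by parts gives $|F_m(1-\zeta(Y))r|\le C_s(L+L|m|)^{-s}\omega$, which proves the last assertions.

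For (c), write $F_m\Phi=\sum_j\tilde F_mE_jF_m\Phi$. The Cauchy--Schwarz inequality and \eqref{ker} yield
\[
|(F_m\Phi)(x)|\le C_s\sqrt N\sum_j(1+|x-j|)^{-s}\|E_jF_m\Phi\|.
\]
Moreover, $N\la\Phi K\Psi^*\ra_x$ is the sum of the functions $(F_m\Phi)(x)K(F_{m'}\Psi)(x)^*$, whose momenta lie near $m-m'$. Sum as in (b).

For (d), use $\Phi=\sum F_mE_j\Phi$ and the momentum version of the last sum. Only indices $|j|,|j'|\ge R-C$ occur. The claims follow from the summability of $\alpha$ and the second part of \eqref{conv}.
\end{proof}

We next quantize $h$ up to radius $R$. Let
\[
W_i^0=\h^{-1/2}(\zeta_Rp_i)(X)\,(\zeta_Rq_i)(Y),
\]
except that the two factors are taken in the opposite order for $i=2$. Restrict $W_i^0$ to the span of its right singular vectors with singular value greater than $\tau$. Let $\C^n$ be the external orthogonal sum of these spans, and extend each restriction by zero to a map $W_i:\C^n\to L^2$. Thus $W_iW_l^*=0$ for $i\ne l$. Put $W=\sum W_i$ and $\gamma=WW^*$, after multiplying all $W_i$ by the common factor which makes $\Tr\gamma=N$.

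The tails are supplied separately. Let $k=\lfloor N/2\rfloor$, and let $P_1,P_2$ project $\C^N$ onto the first $k$ and the next $k$ coordinates. Choose distinct $\ell_1,\dots,\ell_k\in\Z^d$ with $|\ell_\nu|\le CL$. Define $T_1=T_1P_1$ and $T_2=T_2P_2$ on the standard basis by
\begin{align*}
T_1\mathbf e_\nu&=\sqrt{\tfrac Nk\,f(1-\zeta_R^2)}\;e^{2\pi i\ell_\nu\cdot x},\\
\widehat{T_2\mathbf e_{k+\nu}}&=\sqrt{\tfrac Nk\,g(1-\zeta_R^2)}\;e^{-2\pi i\ell_\nu\cdot y}.
\end{align*}
It will matter in Lemma \ref{L9} that the two tails belong to different orbitals.

Finally, let $f_R=f\,(1-(1-\theta)\zeta_R^2)$ and $g_R=g\,(1-(1-\theta)\zeta_R^2)$. To an error $e\in\Y$ we assign the potentials
\begin{equation}\label{uv}
u=\frac{e_1}{2f_R},\qquad v=\frac{e_2}{2g_R},
\end{equation}
acting as $u(X)$ and $v(Y)$. By Lemma \ref{L5}(b), $[u]_1+[v]_1\le C\|e\|$. We write $\mathrm{err}(e)$ for any scalar or pair of size at most $C|\la e_1\ra|+C|\la e_2\ra|+o(1)\|e\|$.

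\begin{lemma}[A mixed state and its tails]\label{L6}
{\rm(a)} The norms $\|W_i\|_\alpha$ and $\|T_i\|_\alpha$ are bounded. Up to errors $O(1/L)$ in this norm, $T_1$ and all $W_i$ have momenta in $\{|y|\le3R\}$. In the same sense, $T_2$ and all $W_i$ have positions in $\{|x|\le3R\}$. Moreover,
\begin{equation}\label{far}
\begin{aligned}
\|E_jF_mW_i\|&\le CL^{-1}\alpha(j)\beta(m)&&\mbox{if }\max\{|j|,|m|\}\ge4R,\\
|\xi_{x,m}(W_i)|&\le CL^{-1}&&\mbox{if }\max\{|x|,|m|\}\ge4R.
\end{aligned}
\end{equation}

{\rm(b)} Let $\gamma_i=W_iW_i^*+T_iT_i^*$ for $i=1,2$. In the norm of $\Y$,
\begin{gather*}
\m(\gamma+T_1T_1^*+T_2T_2^*)=(f,g)+o(1),\\
(\la\gamma_1\ra_x,\la\gamma_2\ra_y)=(f_R,g_R)+o(1),\qquad
2\m(u\gamma_1+v\gamma_2)=e+\mathrm{err}(e).
\end{gather*}

{\rm(c)} We have $h_\gamma\to h$ in $L^1$. For large $N$, the map $W$ satisfies the hypotheses of Lemma \ref{L1} with a fixed $\delta$.
\end{lemma}

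\begin{proof}
By Parseval's identity on unit cubes, the map $\mathbf e_\nu\mapsto e^{2\pi i\ell_\nu\cdot x}$ has bounded norm $\|\cdot\|_\omega$ for $\omega=1$. Its momenta $\ell_\nu/L$ are bounded. Lemma \ref{L5}(b) therefore gives the norm and support statements in (a) for $T_1,T_2$, and it gives them directly for $W_i^0$. The momentum statement implies \eqref{far} for $W_i^0$ when $|m|\ge4R$. In the remaining cases \eqref{far} follows from the position statement and \eqref{ker}.

Discarding singular values below $\tau$ preserves these bounds. It changes $W_i^0$ by at most $R^C\tau+C/L=o(1)$ in $\|\cdot\|_\alpha$. Since $\|W_i^0\|_{\HS}^2\le CN$, we also have $n\le CN/\tau^2\prec N$.

Let $p=\zeta_Rp_i$, $q=\zeta_Rq_i$ and $A=\h^{-1}p(X)q(Y)^2p(X)$. Write $\tilde r(z)=\int re^{-2\pi ix\cdot z}dx$. For bounded $r$, computing the kernels gives
\[
\la r(X)A\ra_x=rp^2\la q^2\ra,\qquad
\la r(X)A\ra_y=\int\widetilde{rp}(z)\,\overline{\tilde p(z)}\,q(y-z/L)^2\,dz.
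\]
Here $|\widetilde{rp}|\le C\|r\|_\infty$, and $\tilde p$ decreases rapidly, uniformly in $R$. The last integral therefore equals $q^2\la rp^2\ra+O(\|r\|_\infty/L)$ in $\cS(\beta^2)$. The formulas for $i=2$ are symmetric. Taking $r=1$ and using Lemma \ref{L5}(c), we see that the normalizing factor is $1+o(1)$. This completes (a), and shows that $\m(\gamma)=(f\zeta_R^2,g\zeta_R^2)+o(1)$.

We also have $\la T_1T_1^*\ra_x=f(1-\zeta_R^2)$. By Lemma \ref{L5}(d), the momentum marginals of $T_1T_1^*$ and $uT_1T_1^*$ are $o(1)$ and $o(1)\|e\|$. Taking $r=u$ above, and noting that $2\la\theta uf\zeta_R^2\ra=\la e_1\ra+o(1)\|e\|$, we obtain (b).

For (c), observe that $p(X)\varphi_{x,y}=p(x)\varphi_{x,y}+o(1)$ and $q(Y)\varphi_{x,y}=q(y)\varphi_{x,y}+o(1)$ in $L^2$. Thus $h_\gamma\to h$ pointwise, and in $L^1$ because both have mass one. G\aa rding's inequality \cite[Ch.\ 4]{Zworski} bounds the norm of $\sum W_i^0W_i^{0*}$ by the supremum of its principal symbol, plus $o(1)$. This symbol is $\h^{-1}h\,\zeta_R^2\otimes\zeta_R^2$, and all derivatives involved are uniformly bounded. Hence $\gamma\le1-\delta_0$ for a fixed $\delta_0>0$.

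The states $\varphi_{x,y}$ resolve the identity with the measure $L^d\,dxdy$. By Jensen's inequality, a sufficiently small fixed $t>0$ satisfies
\[
\Tr\min\{\gamma,t\}\le N\lla\min\{h_\gamma,t\h\}\rra\le\delta_0N/2
\]
for large $N$. At least $(1-\delta_0/2)N/(1-\delta_0)\ge(1+\delta_0/2)N$ eigenvalues therefore exceed $t$. Take $\delta=\min\{t,\delta_0/2\}$.
\end{proof}

With $U,V,\Pi$ from Lemma \ref{L1}, define
\[
\Phi=WU+T_1+T_2,\qquad\Psi_i=\tfrac NkW_iVP_i+T_i\quad(i=1,2).
\]
We shall use unitary invariance in two ways. Terms which are odd in $(U,V)$ have mean zero. Also, $\frac NkVP_iU^*$ may be replaced by $VU^*$ in any expectation whose other random factors depend only on $UU^*$. Indeed, $\frac NkOP_iO^*$ averages to the identity over unitary $O$.

\begin{lemma}[An approximate Slater determinant]\label{L7}
W.h.p.\ the norms $\|WU\|_\alpha$ and $\|W_iV\|_\alpha$ are bounded by $C$, we have $\Phi^*\Phi=1+o(1)$, and
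\begin{equation}\label{app}
\m(\Phi\Phi^*)=(f,g)+o(1),\qquad
(\la\Psi_1\Phi^*\ra_x,\la\Psi_2\Phi^*\ra_y)=(f_R,g_R)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{L5}(c), the operator $\Theta=E_jF_mW_i/(C\alpha(j)\beta(m))$ satisfies the conditions of Lemma \ref{L1}(a). Apply that lemma to the $O(R^{2d})$ indices with $|j|,|m|\le4R$. For the others use \eqref{far} and tameness. This gives the norm bounds. Since $\|T_i\|=o(1)$ by Lemma \ref{L5}(d), we get $\Phi^*\Phi=1+o(1)$.

By Lemmas \ref{L1}(b) and \ref{L6}(b), the relations \eqref{app} hold for the expectations. The fluctuations are finite sums of marginals of operators $\Theta K\Theta'^*$. Here $K$ is tame and centered, $\Theta$ and $\Theta'$ are among the $W_i,T_1,T_2$, and at least one of them is some $W_i$. By Lemma \ref{L5}(c) and symmetry, it suffices to prove that w.h.p.
\begin{equation}\label{rows}
\sup_{x,m,m'}|\xi_{x,m}(W_i)\,K\,\xi_{x,m'}(\Theta')^*|=o(1).
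\end{equation}

By \eqref{far}, we may restrict to $|x|,|m|\le4R$. If $\Theta'$ is $T_1$ or some $W_l$, we may also restrict to $|m'|\le4R$. In this range the rows are Lipschitz in $x$ with constant at most $N^C$, since their momenta are bounded by $CR$. By (G1), a coefficient of $K$ between fixed bounded vectors exceeds $N^{-1/4}$ with probability at most $4\exp(-N^{1/2-o(1)})$. A union bound over a grid of polynomial size proves \eqref{rows} in these cases.

If $\Theta'=T_2$, integration by parts gives
\[
|F_{m'}T_2\mathbf e_{k+\nu}(x)|\le C_s\sqrt N\beta(m')(1+|Lx-\ell_\nu|)^{-s}.
\]
As the $\ell_\nu$ are distinct and $|\ell_\nu|\le CL$, the rows $\xi_{x,m'}(T_2)$ are bounded in $\ell^1$, uniformly in $x$ and $m'$. It is therefore enough to bound $\xi_{x,m}(W_i)K\mathbf e_\nu$ for all $\nu$, which the same union bound does.
\end{proof}

The correction associated with the potentials \eqref{uv} is
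\[
\cR e=(1-\Pi)(1-\gamma)^{-1}\tfrac Nk\big(uW_1VP_1+vW_2VP_2\big)+uT_1+vT_2 .
\]
Define random operators on $\Y$ by $\cL e=2\re\m((\cR e)\Phi^*)$ and $\cE=\cL-\E\cL$.

\begin{lemma}[Linearized marginals]\label{L8}
We have $\E\cL e=e+\mathrm{err}(e)$. W.h.p.\ $\|\cR e\|_\alpha\le C\|e\|$ for all $e$, $\|\cE\|\le C$, and $D\cM(\Phi)\cR=\cL+o(1)$.
\end{lemma}

\begin{proof}
Let $Z=uW_1+vW_2$. Unitary invariance and Lemma \ref{L1}(c) give
\[
\E\big[(\cR e)\Phi^*\big]=u\gamma_1+v\gamma_2-\tfrac1N\Tr(ZW^*)\,\gamma+ZK_1W^*+WK_2W^*.
\]
The last two terms have marginals of size $o(1)\|e\|$, by Lemma \ref{L5}. The normalized trace differs from $\frac1N\Tr(u\gamma_1+v\gamma_2)$ by $o(1)\|e\|$, so it is $\mathrm{err}(e)$ by Lemma \ref{L6}(b). That lemma now gives the first claim.

On the event of Lemma \ref{L7}, the operator
\begin{equation}\label{res}
(1-\Pi)(1-\gamma)^{-1}-1=W(1-W^*W)^{-1}W^*-WU(WU)^*(1-\gamma)^{-1}
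\end{equation}
is bounded in $\|\cdot\|_\alpha$. Lemma \ref{L5} then bounds $\cR$, $\cL$ and $\cE$. Finally, $(WU)^*(1-\Pi)=0$ w.h.p., and Lemma \ref{L5}(d) applies to $T_1,T_2,uT_1,vT_2$. Hence $\|\Phi^*\cR e\|\le o(1)\|e\|$, and the last claim follows from \eqref{DM}.
\end{proof}

In contrast with Section \ref{S2}, there are now infinitely many constraints. We show that all but $N^{1+o(1)}$ of them are dealt with by two successive corrections.

\begin{lemma}[Fluctuations with a small fourth power]\label{L9}
W.h.p.\ $\|\cE^4\|=o(1)$.
\end{lemma}

\begin{proof}
We work on the events of Lemmas \ref{L7} and \ref{L8}, with errors $e$ of bounded norm. Call $e$ {\em oscillatory} if $\hat e_1$ and $\hat e_2$ vanish on the ball of radius $10R$. Call it {\em distant} if $e_1$ and $e_2$ vanish on the ball of radius $30R$. In both cases $\mathrm{err}(e)=o(1)$, so $\cE e=\cL e-e+o(1)$. In Steps 1 and 2 we may assume $e_2=0$, by linearity and symmetry.

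\medskip

{\em Step 1: if $e$ is oscillatory, then $\cE e=o(1)$.} By Lemma \ref{L5}(b), $u$ has momenta in $\{|y|\ge9R\}$ up to $o(1)$. By Lemma \ref{L6}(a) and tameness, $W_1V$, $T_1$ and $\Phi P_1=WUP_1+T_1$ have momenta in $\{|y|\le3R\}$, up to $o(1)$ in $\|\cdot\|_\alpha$. In the same sense, $uW_1V$ and $u\Psi_1$ have momenta in $\{|y|\ge6R\}$. Lemma \ref{L5}(d) gives $\|uW_1V\|=o(1)$, and \eqref{res} gives $\|\cR e-u\Psi_1\|_\alpha=o(1)$.

The first component of $\cL e$ is therefore $2u\re\la\Psi_1\Phi^*\ra_x+o(1)=e_1+o(1)$, by \eqref{app}. For the second, note that $u\Psi_1\Phi^*=u\Psi_1(\Phi P_1)^*$. Up to $o(1)$, these two factors have disjoint momenta. The second component is thus $o(1)$.

\medskip

{\em Step 2: if $e$ is distant, then $\cE^2e=o(1)$.} Now $uW_1=0$, so $\cR e=uT_1=u\Psi_1$. The first component of $\cL e$ is again $e_1+o(1)$. The second is
\[
2\re\la uT_1T_1^*\ra_y+2\re\la uT_1(WU)^*\ra_y .
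\]
Its first term is $o(1)$ by Lemma \ref{L5}(d). In the other, $uT_1$ has positions in $\{|x|\ge30R\}$, while $WU$ has positions in $\{|x|\le3R\}$ up to $o(1)$. Up to $o(1)$, the Fourier transform of this term therefore vanishes on the ball of radius $27R$. So $\cE e$ is within $o(1)$ of a bounded oscillatory error, and Step 1 applies.

\medskip

{\em Step 3: reduction to a matrix.} Let $\cN e=\zeta_{10R}(Y)(\zeta_{30R}\,e)$, applied to each component as a function on $\R^d$. Both factors of $\cN$ are uniformly bounded on $\Y$, and $e-\cN e$ is the sum of a distant and an oscillatory error. Hence $\cE^2=\cE^2\cN+o(1)$. Using this three times, we obtain
\begin{equation}\label{four}
\cE^4=\cE^2\cN\cE\cN\cE\cN+o(1).
\end{equation}

Cover the ball of radius $60R$ by disjoint cubes of side $\tau/L$. Let $\sigma:\Y\to\R^D$ record the averages of both components over these cubes, so that $D\prec N$. Let $\iota:\R^D\to\Y$ form the corresponding pair of step functions and then apply $\cN$. With the maximum norm on $\R^D$, we have $\|\sigma\|\le C$ and $\|\iota\|\le R^C$; indeed, $\|\cN e\|$ is at most $R^C$ times the supremum of $|e|$ on the ball.

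Since $|\nabla F_me_1|\le CL(1+|m|)\beta(m)\|e\|$, the oscillation of $e_1$ on a cube is at most
\[
C\|e\|\sum_m\beta(m)\min\{1,\tau(1+|m|)\}\le C\tau^{1/C}\|e\|,
\]
and likewise for $e_2$. Thus $\cN=\iota\sigma+o(1)$. With $\mathsf A=\sigma\cE\iota$, equation \eqref{four} becomes
\begin{equation}\label{matrix}
\cE^4=\cE^2\,\iota\,\mathsf A^2\sigma+o(1).
\end{equation}

\medskip

{\em Step 4: the matrix satisfies the hypotheses of Lemma \ref{L2}.} It is defined for every $G$, and it is centered. The operator $(\cR e)\Phi^*$ is a sum of a bounded number of terms $\Theta K\Theta'^*$. Here $K$ is tame, uniformly for bounded $e$, and $\Theta,\Theta'$ are deterministic and bounded in $\|\cdot\|_\alpha$. Lemma \ref{L5}(c) gives $\sup_x|\Theta'(x)|\le C\sqrt N$. For any matrix $K'$, therefore,
\[
\|\la\Theta K'\Theta'^*\ra_x\|_{L^2}\le\tfrac1N\|\Theta K'\|_{\HS}\,\sup_x|\Theta'(x)|\le CN^{-1/2}\|K'\|_{\HS},
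\]
and similarly for the momentum marginal. On the other hand,
\[
|\sigma e|_2\le(L/\tau)^{d/2}\|e\|_{L^2}\prec N^{1/2}\|e\|_{L^2}.
\]
Taking $K'=K(G)-K(G')$ and using $\|\iota\|\prec1$ gives the required Lipschitz bound. Hence $\|\mathsf A^2\|_{\ell^\infty\to\ell^\infty}\prec N^{-1/4}$ w.h.p., and \eqref{matrix} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
By Lemma \ref{L4}, we may take $h$ of the form \eqref{prod}. For $e$ in a small fixed ball of $\Y_0$, let
\[
\cG(e)=\cM(\Phi+\cR e)-(f,g).
\]
W.h.p.\ this map is well defined, with bounded first and second derivatives, by Lemmas \ref{L5}, \ref{L7} and \ref{L8}. It takes values in $\Y_0$, because both marginals of a rank $N$ projection have mass one. Lemma \ref{L7} gives $\cG(0)=o(1)$. Lemma \ref{L8} gives $D\cG(0)-1=\cE+o(1)$ on $\Y_0$, so the fourth power of this operator is $o(1)$ by Lemma \ref{L9}.

Lemma \ref{L3} now provides $e=o(1)$ with $\cG(e)=0$. The orthogonal projection $\gamma_N$ onto the range of $\Phi+\cR e$ belongs to $\Sigma_N(f,g)$, and $\|\gamma_N-\Pi\|=o(1)$.

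Finally,
\[
h_\Pi-h_\gamma=\h\,\big(W^*\varphi_{x,y},(UU^*-1)W^*\varphi_{x,y}\big).
\]
By Lemma \ref{L1}(b) and (G1), the expected modulus of this function tends to zero uniformly. We can therefore choose, for each large $N$, a realization for which all the preceding conclusions hold, in such a way that $h_\Pi-h_\gamma\to0$ locally in $L^1$. By Lemma \ref{L6}(c), $h_{\gamma_N}\to h$ locally in $L^1$. These functions are probability densities, so the convergence holds in $L^1(\R^{2d})$.
\end{proof}

\end{document}
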